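\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Price of Dependence in\\ Stochastic Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic submodular maximization when the states of the items are correlated. Tang (2019) measured the correlation by a \emph{degree of independence} $\kappa$ and gave a non-adaptive policy whose guarantee against the best adaptive policy tends to $\alpha(1-\ee^{-\kappa/2})$ as the number of items grows. Here $\alpha$ is a rounding factor, equal to $1$ for matroids. We raise the guarantee to $(1-\eps)\alpha(1-\ee^{-\kappa})$ for every number of items. For matroids we prove that $1-\ee^{-\kappa}$ is optimal in two senses: no non-adaptive policy guarantees more, and no polynomial-time adaptive policy does either, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also remove $\alpha$ from the bound on the adaptivity gap, which we show to be exactly $1+1/\kappa$ for downward-closed and for prefix-closed constraints. Finally, for a knapsack constraint we give a non-adaptive policy whose ratio is asymptotically optimal as $\kappa\to0$ and exceeds $0.394$ at $\kappa=1$.
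\end{abstract}

\section{Introduction}

In stochastic submodular maximization, a policy selects a feasible set of items whose states are random, and it learns the state of an item only by selecting it. Its reward is a monotone submodular function of the selected items and their states. For example, the items may be sensors that can fail, and the reward may be the weight of the targets covered by working sensors. An \emph{adaptive} policy uses past observations to make its next choice, while a \emph{non-adaptive} policy fixes its set in advance. The largest possible ratio between their optimal values is the \emph{adaptivity gap}.

For independent states these gaps are known. Under a matroid constraint the gap is $\ee/(\ee-1)$, and a non-adaptive $(1-1/\ee-\eps)$-approximation can be found efficiently \citep{ANS,AN}. Under prefix-closed constraints, \citet{GNS17} bounded the gap by $3$, and \citet{BSZ} showed that it equals $2$. For dependent states, \citet{GK} analyzed the adaptive greedy policy under adaptive submodularity, and \citet{FS} relaxed that assumption for a cardinality constraint.

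The work closest to ours is that of \citet{Tang} on stochastic submodular maximization with dependent items (SSMDI). Tang defined a degree of independence $\kappa\in[0,1]$, equal to $1$ for independent items. For $m$ items and a constraint with rounding factor $\alpha$, the main theorem of that paper gives a non-adaptive policy with ratio
\begin{equation}\label{eq:tang}
\alpha\Bigl(1-\ee^{-\frac{\kappa}{2}+\frac{\kappa}{18m^2}}-\frac{\kappa+2}{3m\kappa}\Bigr).
\end{equation}
We know of no later improvement. The bound is vacuous when $m\le 4/(3\kappa^2)$. For independent items and a matroid it stays below $0.394$, although $1-1/\ee\approx0.632$ is the right answer there. Tang also bounded the gap for prefix-closed constraints, but in terms of a different parameter $\gamma$.

In this paper we determine the exact dependence on $\kappa$. We first replace \eqref{eq:tang} by $(1-\eps)\alpha(1-\ee^{-\kappa})$, through a sharper analysis of Tang's algorithm (Theorem~\ref{thm:main}). We then show that $1-\ee^{-\kappa}$ cannot be improved, even for a cardinality constraint and a coverage utility. It is the limit for non-adaptive policies with unlimited computation (Theorem~\ref{thm:gap}) and for adaptive policies that run in polynomial time (Theorem~\ref{thm:hard}). Thus, under a matroid constraint, adaptivity does not improve the worst-case ratio of an efficient policy.

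Our remaining results address the factor $\alpha$. For arbitrary downward-closed or prefix-closed constraints, the adaptivity gap is exactly $1+1/\kappa$ (Theorem~\ref{thm:prefix}). For a knapsack constraint, we obtain an efficient non-adaptive policy with ratio $\kappa-O(\kappa^2)$, which is optimal to first order (Theorem~\ref{thm:knap}). Its ratio at $\kappa=1$ exceeds $0.394$. The best earlier guarantee that we know for an efficient non-adaptive policy with independent items is $(1-1/\ee)/2\approx0.316$, which follows from \citet{BSZ} and \citet{Svi}.

\section{Preliminaries}

\subsection{Submodular Functions and the Multilinear Extension}

For a set function $g$ on a finite set $E$, write $g_S(T)=g(S\cup T)-g(S)$ and $g_S(e)=g_S(\{e\})$. The function is \emph{monotone} if $g_S(e)\ge0$ always. It is \emph{submodular} if $g_S(e)\ge g_T(e)$ whenever $S\subseteq T$ and $e\notin T$.

Let $g$ be monotone and submodular with $g(\emptyset)=0$, and put $M=\max_e g(\{e\})$. For $x\in[0,1]^E$, let $R(x)$ contain each $e$ independently with probability $x_e$. The \emph{multilinear extension} $G(x)=\E[g(R(x))]$ satisfies
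\begin{equation}\label{eq:deriv}
\partial_eG(x)=\E\bigl[g_{R(x)\setminus\{e\}}(e)\bigr]\in[0,M],
\qquad |\partial_{e'}\partial_eG(x)|\le M .
\end{equation}
The second bound holds because, by multilinearity, $\partial_{e'}\partial_eG(x)$ is a difference of two values of $\partial_eG$.

\subsection{Rounding and Other Known Results}

Let $\I\subseteq2^E$, and let $P\subseteq[0,1]^E$ be a polytope that contains the indicator vectors of all sets in $\I$ and admits polynomial-time linear optimization. An \emph{$\alpha$-rounding}, for $\alpha\in(0,1]$, is a polynomial-time procedure that turns any $x\in P$ into a random $I\in\I$ with $\E[g(I)]\ge\alpha G(x)$, for every $g$ as above. A monotone $\alpha$-balanced contention resolution scheme gives an $\alpha$-rounding \citep{CVZ}, and this is the only way such schemes enter \eqref{eq:tang}. For matroids, pipage rounding gives $\alpha=1$ \citep{AS,CCPV}.

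\begin{fact}[\citealp{IK,Svi}]\label{fact:knap}
Under a knapsack constraint, there are deterministic polynomial-time algorithms that maximize a nonnegative additive function within a factor $1-\delta$, for any $\delta>0$, and a nonnegative monotone submodular function within a factor $1-1/\ee$.
\end{fact}

The next fact extends a theorem of \citet{Feige}.

\begin{fact}[{\citealp[Proposition~3.2]{EFS}}]\label{fact:cover}
Fix $K>1$ and $0<\eta<1/\ee$. Given an integer $k$ and a family $\mathcal C$ of subsets of a finite set $U$, each of size $|U|/k$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \textsc{Yes}: some $k$ members of $\mathcal C$ cover $U$.
\item \textsc{No}: any $\ell\le Kk$ members of $\mathcal C$ cover at most a fraction $1-\ee^{-\ell/k}+\eta$ of $U$.
\end{itemize}
\end{fact}

\section{Notation and Problem Formulation}

We use the model of \citet{Tang}.

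\subsection{Items and States}

There is a set $E$ of $m$ items and a finite set $O$ of states. The vector of states $\Phi=(\Phi_e)_{e\in E}$ is drawn from a known distribution $\mathcal D$ on $O^E$, which need not be a product distribution. For $\phi\in O^E$ and $S\subseteq E$, we write $\phi_S=\{(e,\phi_e):e\in S\}$.

\subsection{Utility Function and Policies}

The utility $f:2^{E\times O}\to\mathbb R_{\ge0}$ is monotone and submodular. We assume $f(\emptyset)=0$, since a guarantee for $f-f(\emptyset)$ implies the same guarantee for $f$. The constraint is a downward-closed family $\I\subseteq2^E$.

A deterministic policy $\pi$ is a decision tree. It picks distinct items $e_1,\dots,e_\tau$, observing the state of each before it continues or stops. It is feasible if $Y=\{e_1,\dots,e_\tau\}$ always lies in $\I$, and its value is $f(\pi)=\E[f(\Phi_Y)]$. A randomized policy is a mixture of deterministic ones. We fix an optimal deterministic policy $\pi^\diamond$ and put $\OPT=f(\pi^\diamond)$.

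\subsection{Degree of Independence}

For $S\subseteq E$, $e\in E$ and a fixed state $o\in O$, define
\[
g(S)=\E[f(\Phi_S)],\qquad
\Delta_S(e,o)=\E\bigl[f(\Phi_S\cup\{(e,o)\})-f(\Phi_S)\bigr].
\]
The function $g$ is monotone and submodular, and the best non-adaptive value is $\max_{S\in\I}g(S)$. From now on, $G$ and $M$ refer to this function. Like Tang's algorithm, our algorithms evaluate $g$, and we count each evaluation as one step.

\begin{definition}[Degree of Independence, \citealp{Tang}]
The degree of independence is the largest $\kappa\in[0,1]$ such that
\begin{equation}\label{eq:kappa}
\kappa\sum_{o\in O}\Pr[\Phi_e=o\mid\Phi_V=\phi_V]\,\Delta_S(e,o)\le g_S(e)
\end{equation}
for all $e\in E$, all $S,V\subseteq E\setminus\{e\}$, and all $\phi_V$ of positive probability.
\end{definition}

This is Tang's definition with the denominator cleared. We assume $\kappa>0$. In our algorithms we also assume that every singleton is feasible, because deleting the other items preserves \eqref{eq:kappa}. The \emph{adaptivity gap} of a class of constraints is the supremum of $\OPT/\max_{S\in\I}g(S)$ over its instances with degree of independence $\kappa$.

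\section{Algorithm Design}

The non-adaptive policy $\pi^g$ is Tang's optimistic version of the continuous greedy algorithm of \citet{CCPV}. We change only the step size, the sample size and the final selection. The policy does not need to know $\kappa$. Fix $\eps\in(0,1)$, and let $T=\lceil m^2/\eps^2\rceil$ and $\delta=1/T$.

\paragraph{Stage 1: Computing a Fractional Solution.}
Start with $x_0=0$. For $t=0,\dots,T-1$, do the following.
\begin{enumerate}
\item For each $e\in E$, let $\widetilde w_e$ be the mean of $g_{R\setminus\{e\}}(e)$ over $T$ independent samples $R$ of $R(x_t)$.
\item Find $v_t\in P$ maximizing $\langle\widetilde w,v_t\rangle$, and set $x_{t+1}=x_t+\delta v_t$.
\end{enumerate}
Every $x_t$ lies in $[0,1]^E$. The last point $x_T$ is the average of the $v_t$, so it lies in $P$.

\paragraph{Stage 2: Rounding.}
Apply the $\alpha$-rounding to $x_T$ to obtain $I\in\I$. If $g(I)\ge M$, pick $I$. Otherwise pick a singleton of value $M$.

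\section{Performance Analysis}

\begin{theorem}\label{thm:main}
Suppose that $\I$ has an $\alpha$-rounding. Then $\pi^g$ runs in time polynomial in the input size and $1/\eps$, and
\[
f(\pi^g)\ge(1-\eps)\,\alpha\,(1-\ee^{-\kappa})\,f(\pi^\diamond).
\]
In particular, the ratio for a matroid constraint is $(1-\eps)(1-\ee^{-\kappa})$.
\end{theorem}

All our guarantees rest on the next lemma. It compares a policy with a reference set $B$ whose states are drawn afresh. Tang used such a comparison with a set that is independent of the run of the policy. For independent items, \citet{BSZ} used the set picked by the policy itself. The lemma covers both choices, and Section~\ref{sec:knap} needs a combination of them.

\begin{lemma}\label{lem:compare}
Let a deterministic policy $\pi$ pick $e_1,\dots,e_\tau$. Let $B\subseteq E$ be any function of $\Phi$. For each $i$, let $B_i\subseteq B\setminus\{e_i\}$ be determined by the observations made before $e_i$ is picked. Then
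\[
f(\pi)\le\E\Bigl[g(B)+\frac1\kappa\sum_{i=1}^{\tau}g_{B_i}(e_i)\Bigr].
\]
\end{lemma}

\begin{proof}
Fix a realization $\phi$. This fixes $Y$, $B$ and all the $B_i$. For any $\psi\in O^E$, monotonicity and submodularity give
\[
f(\phi_Y)\le f(\psi_B\cup\phi_Y)
\le f(\psi_B)+\sum_{i=1}^\tau\Bigl(f\bigl(\psi_{B_i}\cup\{(e_i,\phi_{e_i})\}\bigr)-f(\psi_{B_i})\Bigr).
\]
Averaging over $\psi\sim\mathcal D$, and then over $\phi\sim\mathcal D$, yields
\[
f(\pi)\le\E[g(B)]+\E\Bigl[\sum_{i=1}^\tau\Delta_{B_i}(e_i,\Phi_{e_i})\Bigr].
\]
Split the last expectation over the nodes of the decision tree. A node is reached exactly when $\Phi_V=\phi_V$, where $\phi_V$ lists the items and states on the path to it. The node determines $e_i\notin V$ and $B_i\subseteq E\setminus\{e_i\}$. By \eqref{eq:kappa}, the expectation of $\Delta_{B_i}(e_i,\Phi_{e_i})$ given that the node is reached is at most $g_{B_i}(e_i)/\kappa$. Summing over the nodes proves the lemma.
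\end{proof}

Tang's analysis credits a step in coordinate $e$ with only $(1-x_e)\partial_eG(x)$, and this halves the exponent. We credit it with the full derivative.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y_e$ be the probability that $\pi^\diamond$ picks $e$. The vector $y$ is an average of feasible indicator vectors, so $y\in P$. For a fixed set $R$, apply Lemma~\ref{lem:compare} with $B=R$ and $B_i=R\setminus\{e_i\}$. Averaging over $R=R(x)$ and using \eqref{eq:deriv} recovers Tang's inequality
\begin{equation}\label{eq:grad}
\langle\nabla G(x),y\rangle\ge\kappa\,(\OPT-G(x))\qquad\text{for all }x\in[0,1]^E.
\end{equation}

Consider round $t$, condition on $x_t$, and put $w=\nabla G(x_t)$. Each $\widetilde w_e$ is the mean of $T$ independent variables in $[0,M]$ with expectation $w_e$. Hence
\[
\E\|\widetilde w-w\|_1\le\frac{mM}{2\sqrt T}\le\frac{\eps M}{2}.
\]
We have $\langle\widetilde w,v_t-y\rangle\ge0$ and $\|v_t-y\|_\infty\le1$, so $\langle w,v_t\rangle\ge\langle w,y\rangle-\|\widetilde w-w\|_1$. By Taylor's theorem and \eqref{eq:deriv},
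\[
G(x_{t+1})\ge G(x_t)+\delta\langle w,v_t\rangle-\tfrac12\delta^2m^2M
\ge G(x_t)+\delta\langle w,v_t\rangle-\tfrac12\delta\eps M .
\]
Let $D_t=\OPT-\E[G(x_t)]$. These estimates and \eqref{eq:grad} give
\[
D_{t+1}\le(1-\delta\kappa)D_t+\delta\eps M .
\]
Since $D_0=\OPT$ and $\delta T=1$, it follows that $D_T\le\ee^{-\kappa}\OPT+\eps M$. Stage~2 therefore guarantees
\[
f(\pi^g)\ge\alpha\,\E[G(x_T)]\ge\alpha(1-\ee^{-\kappa})\OPT-\eps M .
\]
It also guarantees $f(\pi^g)\ge M$. Thus $(1+\eps)f(\pi^g)\ge\alpha(1-\ee^{-\kappa})\OPT$, which implies the theorem.
\end{proof}

Letting $\eps\to0$ gives the following bound.

\begin{corollary}\label{cor:gap}
The adaptivity gap of SSMDI with a matroid constraint is at most $1/(1-\ee^{-\kappa})$.
\end{corollary}

\section{Optimality for Matroid Constraints}

\subsection{Instances with Signals}

All our negative results use items that have no utility of their own but reveal which other items are likely to work.

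\begin{definition}[Signal Instance]
Fix $\kappa,p\in(0,1]$. There are \emph{targets} $u$ with weights $\omega_u>0$, and independent random bits $Z_j$ of mean $\kappa$, called \emph{switches}. There are two kinds of items.
\begin{itemize}
\item The \emph{signals} have states that together determine all the switches.
\item Each \emph{sensor} $e$ has a nonempty set $C_e$ of targets and a switch $j(e)$. Sensors with a common target have different switches. The state of $e$ is $Z_{j(e)}X_e$. Here the $X_e$ are independent bits of mean $p$, and they are independent of the switches and signal states taken together.
\end{itemize}
A sensor in state $1$ is \emph{active}. The utility of a set of item--state pairs is the weight of $\bigcup C_e$, where $e$ ranges over the sensors for which $(e,1)$ is in the set.
\end{definition}

Let $n_u(S)$ count the sensors $e\in S$ with $u\in C_e$. The sensors of any one target have independent states, so
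\begin{equation}\label{eq:cover}
g(S)=\sum_u\omega_u\bigl(1-(1-\kappa p)^{n_u(S)}\bigr).
\end{equation}

\begin{lemma}\label{lem:signal}
A signal instance with at least one sensor has degree of independence exactly $\kappa$.
\end{lemma}

\begin{proof}
If $e$ is a signal, both sides of \eqref{eq:kappa} vanish. If $e$ is a sensor and $e\notin S$, then
\[
\Delta_S(e,0)=0,\qquad
\Delta_S(e,1)=\sum_{u\in C_e}\omega_u(1-\kappa p)^{n_u(S)},\qquad
g_S(e)=\kappa p\,\Delta_S(e,1).
\]
For $e\notin V$, the bit $X_e$ is independent of $\Phi_V$. Hence $\Pr[\Phi_e=1\mid\Phi_V=\phi_V]\le p$, and \eqref{eq:kappa} holds. It holds with equality, and with both sides positive, when $S=\emptyset$, $V$ is the set of all signals, and $\phi_V$ implies $Z_{j(e)}=1$.
\end{proof}

\subsection{Non-adaptive Policies}

The next construction adds signals to the coverage example that \citet{ANS} gave for independent items.

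\begin{theorem}\label{thm:gap}
For every $\kappa\in(0,1]$, the adaptivity gap of SSMDI with a matroid constraint is exactly $1/(1-\ee^{-\kappa})$. This remains true for cardinality constraints, coverage utilities and two states.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:gap}, only the lower bound is needed. Let $1/p\ge2$ be an integer. Take $N$ targets of weight $1/N$ and $n$ switches. For each $j$ there is a signal with state $Z_j$. For each target $u$ and each $j$ there is a sensor with target set $\{u\}$ and switch $j$. At most $n+N/p$ items may be picked. By Lemma~\ref{lem:signal}, the degree of independence is $\kappa$. By \eqref{eq:cover} and concavity, every feasible set has value at most
\begin{equation}\label{eq:na}
1-(1-\kappa p)^{1/p+n/N}.
\end{equation}

Consider the following policy, ignoring the budget for now. It picks all signals. Then, for each target, it tries the sensors whose switch equals $1$ until one is active or none is left. Its value is $1-(1-\kappa p)^n$.

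Let $L$ be the number of sensors it tries. Given the switches, $L$ is stochastically dominated by a sum of $N$ independent geometric variables, each of mean $1/p$ and variance at most $1/p^2$. Hence $\E[\max\{L-N/p,0\}]\le\sqrt N/p$. Now stop the policy after $N/p$ sensors, which makes it feasible. Each omitted pick loses at most $1/N$, so
\begin{equation}\label{eq:ad}
\OPT\ge1-(1-\kappa p)^n-\frac{1}{p\sqrt N}.
\end{equation}
Let $N\to\infty$, then $n\to\infty$, then $p\to0$. The bound \eqref{eq:ad} tends to $1$, and \eqref{eq:na} tends to $1-\ee^{-\kappa}$.
\end{proof}

\subsection{Efficient Adaptive Policies}

In the instances above, an efficient adaptive policy can simply read the signals. To prevent this, we split the switches into random shares that can be recombined only by solving a set cover instance. \citet{GK} also used secret sharing, in a different construction, to prove hardness in the absence of adaptive submodularity.

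\begin{theorem}\label{thm:hard}
Fix a rational $\kappa\in(0,1]$ and $\eps>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time adaptive policy has ratio $1-\ee^{-\kappa}+\eps$ on all instances with a cardinality constraint and degree of independence $\kappa$. This holds even when $f$ is an explicit coverage function, states are strings of polynomial length, and one can sample from $\mathcal D$, evaluate $g$ and compute every $\Pr[\Phi_V=\phi_V]$ in polynomial time.
\end{theorem}

\begin{proof}
Write $\kappa=a/b$ with positive integers $a,b$. Let $n$ be a large integer constant. Take an instance $(U,\mathcal C,k)$ of Fact~\ref{fact:cover} with $K=n+2$ and $\eta=\ee^{-K}$. We may assume $\bigcup\mathcal C=U$. In the \textsc{No} case, this choice of $\eta$ has two consequences.
\begin{enumerate}
\item[(i)] The bound $1-\ee^{-\ell/k}+\eta$ holds for all $\ell$, because it exceeds $1$ when $\ell>Kk$.
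\item[(ii)] No collection of at most $(n+1)k$ members of $\mathcal C$ covers $U$.
\end{enumerate}

\emph{Construction.} We build a signal instance with $p=1$. The targets form $n$ disjoint copies of $U$, and each has weight $1/(n|U|)$. For each copy and each $C\in\mathcal C$, there are $n$ sensors whose target set is that copy of $C$. Let $J$ be the set of all sensors. Draw independent uniform vectors $r_u\in\mathbb Z_b^J$ for $u\in U$, and put $s=\sum_{u\in U}r_u$. Each sensor $e$ has its own switch, which equals $1$ exactly when $s_e\in\{0,\dots,a-1\}$. For each $C\in\mathcal C$ there is one signal, with state $(r_u)_{u\in C}$. At most $(n+1)k$ items may be picked.

The switches are independent bits of mean $\kappa$. A group of signals whose sets cover $U$ determines $s$. Any other group misses some $r_u$, so its states are jointly independent of $s$. By Lemma~\ref{lem:signal}, the degree of independence is $\kappa$. These two cases also give $\Pr[\Phi_V=\phi_V]$ in polynomial time. Sampling is immediate, and \eqref{eq:cover} evaluates $g$.

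\emph{The \textsc{Yes} case.} Pick the $k$ signals of a cover. They reveal the states of all sensors. For each copy of $U$ and each set of the cover, pick one of its $n$ sensors that is active, if there is one. This uses at most $(n+1)k$ items and shows that $\OPT\ge1-(1-\kappa)^n$.

\emph{The \textsc{No} case.} Fix any feasible deterministic policy and a node at which it picks a sensor. By (ii), the signals on the path to this node are jointly independent of $s$. The coordinates of $s$ are independent. So, given that the node is reached, the new sensor is active with probability exactly $\kappa$.

Let $L_i$ count the active sensors picked in copy $i$. Summing over the nodes gives $\E[\sum_iL_i]\le\kappa(n+1)k$. By (i) and Jensen's inequality, the value of the policy is at most
\[
\E\Bigl[\frac1n\sum_{i=1}^n\bigl(1-\ee^{-L_i/k}\bigr)\Bigr]+\eta
\le1-\ee^{-\kappa(1+1/n)}+\ee^{-(n+2)} .
\]
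By averaging, the same bound holds for randomized policies.

\emph{Distinguishing the cases.} Choose $n$, depending only on $\kappa$ and $\eps$, so that
\[
(1-\ee^{-\kappa}+\eps)\bigl(1-(1-\kappa)^n\bigr)>1-\ee^{-\kappa(1+1/n)}+\ee^{-(n+2)} .
\]
A policy with ratio $1-\ee^{-\kappa}+\eps$ earns at least the left side in the \textsc{Yes} case and at most the right side in the \textsc{No} case. Utilities lie in $[0,1]$, so a constant number of simulated runs distinguishes the cases with probability at least $2/3$. If the policy runs in polynomial time, Fact~\ref{fact:cover} gives $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\section{Adaptivity Gap with Prefix-closed Constraints}

A \emph{prefix-closed} constraint is a family of feasible sequences of distinct items that contains every prefix of each of its members. A non-adaptive policy then picks one feasible sequence. Downward-closed constraints are a special case. Tang's bound for this setting is $1+1/\gamma$, where $\gamma$ compares the expected marginal values of an item under two different observations. That parameter is $0$ whenever one observation makes an item worthless and another leaves it useful, as happens in our signal instances with $\kappa<1$. We show that $\kappa$ alone determines the worst-case gap.

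\begin{theorem}\label{thm:prefix}
For every $\kappa\in(0,1]$, the adaptivity gap of SSMDI with prefix-closed constraints is exactly $1+1/\kappa$. This remains true for downward-closed constraints, weighted coverage utilities and two states.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Following \citet{GNS16}, we consider a random path of the optimal decision tree. Let $Y$ be the set picked by $\pi^\diamond$. Apply Lemma~\ref{lem:compare}, which does not involve the constraint, with $B=Y$ and $B_i=\{e_1,\dots,e_{i-1}\}$. The sum telescopes, and we get
\begin{equation}\label{eq:walk}
\OPT\le\Bigl(1+\frac1\kappa\Bigr)\E[g(Y)].
\end{equation}
Every path is a feasible sequence, and some path has non-adaptive value at least $\E[g(Y)]$.

\emph{Lower bound.} We add signals to the example of \citet{BSZ}. Fix $p\in(0,1)$ and positive integers $N,n$, and put $\theta=1-\kappa p$. The targets are $0,\dots,N-1$, and target $u$ has weight $\theta^u$. For $0\le u\le t<N$ and $1\le j\le n$, there is a sensor $(u,t,j)$ with target set $\{u\}$. Each sensor has its own switch, and each switch is the state of one signal. By Lemma~\ref{lem:signal}, the degree of independence is $\kappa$.

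A maximal feasible set consists of all signals and one sensor $(u_t,t,j_t)$ for each $t=0,\dots,N-1$, where
\[
u_0=0\qquad\text{and}\qquad u_t\in\{u_{t-1},t\}\quad\text{for }t\ge1.
\]
All subsets of these sets are feasible. A maximal set divides $\{0,\dots,N-1\}$ into consecutive intervals $[u,u')$ on which $u_t=u$. By \eqref{eq:cover}, such an interval contributes $\theta^u(1-\theta^{u'-u})=\theta^u-\theta^{u'}$. Hence $g(S)\le1$ for every feasible $S$.

An adaptive policy first picks all signals. With probability at least $1-N^2(1-\kappa)^n$, every pair $(u,t)$ has a sensor whose switch equals $1$. In that event, at time $t$ the policy picks such a sensor for the pair $(u_t,t)$. It sets $u_{t+1}=t+1$ if the sensor is active, and $u_{t+1}=u_t$ otherwise.

Given the switches, the $N$ outcomes are independent bits of mean $p$. Target $0$ is always started. A target $u\ge1$ is started exactly when the outcome at time $u-1$ is $1$. Once started, target $u$ is covered unless all outcomes from time $u$ on are $0$. Therefore
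\[
\OPT\ge\bigl(1-N^2(1-\kappa)^n\bigr)
\Bigl(1-(1-p)^N+\sum_{u=1}^{N-1}p\,\theta^u\bigl(1-(1-p)^{N-u}\bigr)\Bigr).
\]
As $n\to\infty$ and then $N\to\infty$, the right side tends to $1+p\theta/(1-\theta)=1+1/\kappa-p$. Finally, let $p\to0$.
\end{proof}

Since $g$ is monotone and submodular, any algorithm for the deterministic problem can be applied to it.

\begin{corollary}\label{cor:box}
If monotone submodular maximization over $\I$ has a polynomial-time $\beta$-approximation in the value oracle model, then SSMDI over $\I$ has a polynomial-time non-adaptive policy with ratio $\beta\kappa/(1+\kappa)$.
\end{corollary}

For $k$ matroids and a constant number of knapsacks, \citet{CVZ} give $\beta=0.38/k$. This is the value that Tang uses for $\alpha$. Since $\kappa/(1+\kappa)\ge\kappa/2>1-\ee^{-\kappa/2}$, the corollary improves \eqref{eq:tang} for these constraints as well.

\section{SSMDI with a Knapsack Constraint}\label{sec:knap}

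Suppose that each item has a cost $c_e\in[0,1]$, and that $S$ is feasible when $c(S)=\sum_{e\in S}c_e\le1$. Corollary~\ref{cor:box} gives the ratio $(1-1/\ee)\kappa/(1+\kappa)$. We improve this for every $\kappa$, replacing $1-1/\ee$ by a factor that exceeds $0.78$ and tends to $1$ as $\kappa\to0$.

\begin{theorem}\label{thm:knap}
For every fixed $\eps\in(0,1)$, SSMDI with a knapsack constraint has a deterministic polynomial-time non-adaptive policy with ratio $(1-\eps)\rho(\kappa)$, where
\[
\rho(\kappa)=\frac{\kappa}{1+\kappa}\cdot\frac{1+\ee\kappa}{1+(\ee+1)\kappa}.
\]
\end{theorem}

We have $\rho(1)>0.394$ and $\rho(\kappa)=\kappa-O(\kappa^2)$. A cardinality constraint is a knapsack constraint, so Theorems~\ref{thm:gap} and~\ref{thm:hard} show that the leading term is optimal.

To describe the policy, put $\delta=\eps/3$. Call an item \emph{large} if $c_e>\delta$, and \emph{small} otherwise.

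\paragraph{Stage 1: Greedy Selection of Small Items.}
Start with $S=\emptyset$. While $c(S)\le1-\delta$ and some small item lies outside $S$, choose such an item $e$ maximizing $g_S(e)/c_e$, taking items of cost zero first. Record $w_e=g_S(e)$ and add $e$ to $S$. From now on, $S$ is the final set. It is feasible and $w(S)=g(S)$. By submodularity, $w(W)\le g(W)$ for all $W\subseteq S$.

\paragraph{Stage 2: Enumeration of Large Items.}
There are $m^{O(1/\delta)}$ feasible sets $H$ of large items. For each of them, use Fact~\ref{fact:knap} with budget $1-c(H)$ to compute two sets:
\begin{itemize}
\item a set $W_H\subseteq S$ that maximizes the additive function $w$ within a factor $1-\delta$;
\item a set $W'_H$ of small items that maximizes $g_H$ within a factor $1-1/\ee$.
\end{itemize}
Among $S$ and all the sets $H\cup W_H$ and $H\cup W'_H$, pick one with the largest value of $g$.

\begin{proof}[Proof of Theorem~\ref{thm:knap}]
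Let $A$ be the value of the output, and put $q=1+1/\kappa$. Let $\lambda$ be the maximum of $g_S(e)/c_e$ over the small items $e\notin S$, with $\lambda=0$ if there are none. The greedy rule and submodularity give $w_e\ge\lambda c_e$ for all $e\in S$. If $\lambda>0$, then $c(S)>1-\delta>1/2$. In all cases, therefore, $\lambda\le2g(S)\le2A$.

Let $Y$ be the set picked by $\pi^\diamond$. Let $H$ consist of its large items, and put $Q=Y\setminus H$. We apply Lemma~\ref{lem:compare} with $B=S\cup H$ and
\[
B_i=\begin{cases}
S\setminus\{e_i\}&\text{if $e_i$ is small},\\
S\cup\bigl(H\cap\{e_1,\dots,e_{i-1}\}\bigr)&\text{if $e_i$ is large}.
\end{cases}
\]
Each $B_i$ depends only on $e_1,\dots,e_i$, so it is determined before the state of $e_i$ is seen. The terms of the large items telescope. A small item $e$ contributes at most $w_e$ if $e\in S$, and at most $\lambda c_e$ otherwise. Thus
\begin{equation}\label{eq:charge}
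\sum_ig_{B_i}(e_i)\le g_S(H)+w(Q\cap S)+\lambda\,c(Q\setminus S).
\end{equation}

We bound the right side for each realization by exchanging $Q\setminus S$ for other items of $S$. Let $W$ be a maximal set with $Q\cap S\subseteq W\subseteq S$ and $c(W)\le c(Q)$. If $\lambda>0$, then $c(W)\ge c(Q)-\delta$. Indeed, either some small item does not fit, or $W=S$ and $c(W)>1-\delta$. In this case $c(W\setminus Q)\ge c(Q\setminus S)-\delta$, and hence
\[
w(W)\ge w(Q\cap S)+\lambda\,c(Q\setminus S)-2\delta A.
\]
The last inequality also holds when $\lambda=0$. Since $c(W)\le1-c(H)$ and $w(W)\le A$, we have $w(W_H)\ge w(W)-\delta A$. Since $W_H\subseteq S$, we also have
\[
A\ge g(W_H)+g_{W_H}(H)\ge w(W_H)+g_S(H).
\]
Together these inequalities bound the right side of \eqref{eq:charge} by $(1+3\delta)A=(1+\eps)A$. Moreover, $g(B)\le g(S)+g(H)\le A+g(H)$. Lemma~\ref{lem:compare} now gives
\begin{equation}\label{eq:first}
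\OPT\le(1+\eps)\,qA+\E[g(H)].
\end{equation}

The second set computed in Stage~2 controls the last term. Because $Q$ fits in the budget $1-c(H)$,
\[
A\ge g(H\cup W'_H)\ge g(H)+(1-1/\ee)\bigl(g(Y)-g(H)\bigr).
\]
This implies $g(H)\le\ee A-(\ee-1)g(Y)$. Take expectations, use $\E[g(Y)]\ge\OPT/q$ from \eqref{eq:walk}, and substitute in \eqref{eq:first}. The result is
\[
\Bigl(1+\frac{\ee-1}{q}\Bigr)\OPT\le(1+\eps)(q+\ee)A .
\]
The theorem follows because $\frac{q+\ee-1}{q(q+\ee)}=\rho(\kappa)$.
\end{proof}

\section{Conclusion}

We have determined how much dependence costs when it is measured by Tang's degree of independence. Under a matroid constraint the optimal ratio is $1-\ee^{-\kappa}$, both for non-adaptive policies and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for efficient adaptive ones. Under general downward-closed or prefix-closed constraints the adaptivity gap is $1+1/\kappa$. Our knapsack bound is shown to be optimal only to first order as $\kappa\to0$. For fixed $\kappa$, the best ratio of an efficient non-adaptive policy under a knapsack constraint lies between $\rho(\kappa)$ and $1-\ee^{-\kappa}$, and we leave its exact value open.

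\begin{thebibliography}{99}

\bibitem[Ageev and Sviridenko(2004)]{AS}
Ageev, A.~A., M.~I. Sviridenko. 2004. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. \emph{Journal of Combinatorial Optimization} 8(3) 307--328.

\bibitem[Asadpour and Nazerzadeh(2016)]{AN}
Asadpour, A., H.~Nazerzadeh. 2016. Maximizing stochastic monotone submodular functions. \emph{Management Science} 62(8) 2374--2391.

\bibitem[Asadpour et~al.(2008)]{ANS}
Asadpour, A., H.~Nazerzadeh, A.~Saberi. 2008. Stochastic submodular maximization. \emph{Proc. WINE}, 477--489.

\bibitem[Bradac et~al.(2019)]{BSZ}
Bradac, D., S.~Singla, G.~Zuzic. 2019. (Near) optimal adaptivity gaps for stochastic multi-value probing. \emph{Proc. APPROX/RANDOM}. arXiv:1902.01461.

\bibitem[Calinescu et~al.(2011)]{CCPV}
Calinescu, G., C.~Chekuri, M.~P\'al, J.~Vondr\'ak. 2011. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing} 40(6) 1740--1766.

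\bibitem[Chekuri et~al.(2014)]{CVZ}
Chekuri, C., J.~Vondr\'ak, R.~Zenklusen. 2014. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM Journal on Computing} 43(6) 1831--1879.

\bibitem[Ezra et~al.(2024)]{EFS}
Ezra, T., M.~Feldman, M.~Schlesinger. 2024. On the (in)approximability of combinatorial contracts. \emph{Proc. ITCS}. Numbering as in arXiv:2311.18425.

\bibitem[Feige(1998)]{Feige}
Feige, U. 1998. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM} 45(4) 634--652.

\bibitem[Fujii and Sakaue(2019)]{FS}
Fujii, K., S.~Sakaue. 2019. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. arXiv:1904.10748.

\bibitem[Golovin and Krause(2011)]{GK}
Golovin, D., A.~Krause. 2011. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{Journal of Artificial Intelligence Research} 42 427--486.

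\bibitem[Gupta et~al.(2016)]{GNS16}
Gupta, A., V.~Nagarajan, S.~Singla. 2016. Algorithms and adaptivity gaps for stochastic probing. \emph{Proc. SODA}, 1731--1747.

\bibitem[Gupta et~al.(2017)]{GNS17}
Gupta, A., V.~Nagarajan, S.~Singla. 2017. Adaptivity gaps for stochastic probing: Submodular and XOS functions. \emph{Proc. SODA}, 1688--1702.

\bibitem[Ibarra and Kim(1975)]{IK}
Ibarra, O.~H., C.~E. Kim. 1975. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM} 22(4) 463--468.

\bibitem[Sviridenko(2004)]{Svi}
Sviridenko, M. 2004. A note on maximizing a submodular set function subject to a knapsack constraint. \emph{Operations Research Letters} 32(1) 41--43.

\bibitem[Tang(2019)]{Tang}
Tang, S. 2019. Price of dependence: Stochastic submodular maximization with dependent items. arXiv:1905.09719.

\end{thebibliography}

\end{document}
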